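\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\US}{\mathrm{US}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Closed-Form Unbalanced Sobolev Transport\\
with Bounded Critics and Optimal Distortion}
\author{Claude}
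\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unbalanced Sobolev transport (UST) of Le, Nguyen and Fukumizu has a closed form and
is negative definite. These properties are obtained by bounding the critic function at the
root only. As a result, UST can exceed the transport problem that it relaxes by an
arbitrarily large factor. We extend both properties to critics that are bounded at every
node, up to a factor of optimal order. For bounds that do not decrease away from the root,
we give a multiscale formula that is computed in near-linear time and reduces exactly to
UST when only the root is constrained. On $n$ nodes it is within a factor $13$ of the
fully constrained transport of order $p=1$, and within $O_p(\log n/\log\log n)$ for
$1<p<\infty$. For $p\le2$ it is negative definite after a modification that costs a
factor $6$. For $p=1$ and $p=2$ we also treat arbitrary bounds, and for $p=2$ the Sobolev
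energy may include all edges of an arbitrary graph. Finally, for every $1<p\le2$, no
negative definite function achieves a factor $o(\log n/\log\log n)$, even on a path.
\end{abstract}

\section{INTRODUCTION}

Unbalanced optimal transport compares measures of different total mass by allowing mass
to be created or discarded at a price. One such model is the entropy partial transport
(EPT) of \citet{LN21} and \citet{LNF23}, which builds on \citet{CM10}. Its dual is a
supremum over critic functions under two constraints. A bound on the \emph{slope} of the
critic encodes the cost of moving mass. A bound on its \emph{size} encodes the option of
discarding mass where it lies, and this is what limits the influence of an outlier.

\citet{LNF23} replace the slope constraint by the Sobolev constraint of \citet{LNPN22},
and they keep the size constraint at a single root node. Their main result is that the
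resulting \emph{unbalanced Sobolev transport} (UST) has a closed form, and is negative
definite for orders $1\le p\le2$. However, all excess mass must now be carried to the root
before it is discarded. Their comparison with EPT is therefore one-sided, and no reverse
inequality holds (Remark~\ref{rem:gap}). The later Orlicz--Sobolev transport
\citep{LNHF25b} uses the same relaxation.

We show that the size constraint can be restored at every node, and we determine the order
of the approximation factor that this costs. Our contributions are as follows.
\begin{itemize}
\item We give a \emph{closed-form formula} that contains the formula for UST as a special
case. For bounds that do not decrease away from the root, it approximates the fully
constrained transport on $n$ nodes within a factor $13$ if $p=1$, and within
$O_p(\log n/\log\log n)$ if $1<p<\infty$ (Theorem~\ref{thm:main}). The factors do not
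depend on the edge lengths, the bounds or the measures.
\item We remove the monotonicity assumption for $p=1$ (Corollary~\ref{cor:ept}) and for
$p=2$. For $p=2$ the result holds for the full Dirichlet energy of \emph{any graph},
cycles included (Theorem~\ref{thm:graph}).
\item For $p\le2$ we obtain \emph{negative definite} metrics with the same guarantees up
to a constant (Proposition~\ref{prop:nd}). For $1<p\le2$ we prove a \emph{matching lower
bound} against all negative definite functions (Theorem~\ref{thm:lower}).
\end{itemize}

Notation is fixed in \S\ref{sec:pre}, and the constrained transport is defined in
\S\ref{sec:bs}. The formulas and their guarantees are in \S\ref{sec:ms}. Negative
definiteness and optimality are treated in \S\ref{sec:prop}, and \S\ref{sec:con} lists
what remains open. All proofs are in Appendix~\ref{app}.

\section{PRELIMINARIES}\label{sec:pre}

Let $\G=(V,E)$ be a connected graph with $n=|V|\ge2$ nodes, edge lengths $w_e>0$ and a
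root $z_0$. Except in Theorem~\ref{thm:graph}, we assume that each node has a unique
shortest path to $z_0$. These paths form a tree $\T$, whose edges we regard as segments
carrying the length measure $\omega$. For measures on $V$, the UST on $\G$ involves only
the edges of $\T$, so we work on $\T$. We write $[x,y]$ for the path between two points
of $\T$, and $\Lambda(x)=\{y\in\T:x\in[z_0,y]\}$. The endpoint of an edge $e$ that is
farther from $z_0$ is denoted by $e^+$.

Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and $b>0$. A \emph{critic} is
a function $f(y)=f(z_0)+\int_{[z_0,y]}f'\,\dd\omega$ with $f'\in L^q(\T,\omega)$. The
inputs $\mu,\nu$ are finite nonnegative measures on $V$. We put $\sigma=\mu-\nu$ and
$\ip f\sigma=\int f\,\dd\sigma$.

Fix $\Theta_1,\Theta_2>0$. In the notation of \citet{LNF23},
$\Theta_i=w_i(z_0)+b\lambda/2-\alpha$. The UST $\US_p(\mu,\nu)$ is the supremum of
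$\ip f\sigma$ over all critics with $\|f'\|_q\le b$ and $-\Theta_2\le f(z_0)\le\Theta_1$.
Proposition~4.5 of that paper states that
\begin{equation}\label{eq:ust}
\US_p(\mu,\nu)=\Theta\,|\sigma(\T)|
 +b\Big(\int_\T|\sigma(\Lambda(x))|^p\,\omega(\dd x)\Big)^{1/p},
\end{equation}
where $\Theta=\Theta_1$ if $\sigma(\T)\ge0$ and $\Theta=\Theta_2$ otherwise.

A symmetric function $\psi$ is \emph{negative definite} if
$\sum_{i,j}c_ic_j\psi(\mu_i,\mu_j)\le0$ whenever $\sum_ic_i=0$. In that case
$e^{-s\psi}$ is positive definite for all $s>0$ \citep[Theorem~3.2.2]{BCR84}. The $L^p$
distance is negative definite for $1\le p\le2$.

\section{BOUNDED SOBOLEV TRANSPORT ON A GRAPH}\label{sec:bs}

\begin{definition}[Bounded Sobolev transport]
Let $W:V\to(0,\infty]$ satisfy $W(z_0)\ge\max\{\Theta_1,\Theta_2\}$. Define
\[
\BS_p(\mu,\nu)=\sup\big\{\ip f\sigma:\ \|f'\|_q\le b,\ \
 -\Theta_2\le f(z_0)\le\Theta_1,\ \ |f|\le W\text{ on }V\big\}.
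\]
We call $W$ \emph{monotone} if $W(x)\le W(y)$ for all nodes $x,y$ with $y\in\Lambda(x)$.
\end{definition}

If $W=\infty$ off the root, then $\BS_p=\US_p$. At the other end, consider EPT on $\T$ with
multiplier $\lambda\ge0$ and with both weights equal to a $b$-Lipschitz function $w\ge0$.
Suppose that $W=w+b\lambda/2$ is positive, and take $\Theta_1=\Theta_2=W(z_0)$. By
\citet[Corollary~3.2]{LNF23}, $\mathrm{ET}_\lambda(\mu,\nu)+\frac{b\lambda}2[\mu(\T)+\nu(\T)]$
is the supremum of $\ip f\sigma$ over all $b$-Lipschitz $f$ with $|f|\le W$ on $\T$.
Clipping to $[-W,W]$ keeps a function $b$-Lipschitz, so it suffices to impose the bound
on $V$. Hence
\begin{equation}\label{eq:ept}
\BS_1(\mu,\nu)=\mathrm{ET}_\lambda(\mu,\nu)+\tfrac{b\lambda}2\,[\mu(\T)+\nu(\T)].
\end{equation}
Constant weights give a monotone $W$. So do the weights $w(x)=a_1d_\G(z_0,x)+a_0$ used in
the experiments of \citet{LNF23}.

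\begin{remark}[UST does not approximate $\BS_p$]\label{rem:gap}
Let $W\equiv1$ and $b=\Theta_1=\Theta_2=1$. For every node $y$ we have
$\BS_p(\delta_y,0)=1$, while $\US_p(\delta_y,0)=1+d_\G(z_0,y)^{1/p}$. Even after
rescaling, UST loses a factor of at least $n^{1/p}$ on a path with unit edges. With general
lengths the loss is unbounded already for $n=2$.
\end{remark}

\section{MULTISCALE SOBOLEV TRANSPORT}\label{sec:ms}

We will expand a critic in a system of functions for which the slope and size constraints
become an $\ell^q$ and an $\ell^\infty$ constraint on the coefficients. The supremum under
these two constraints is explicit. For finitely many weights $\pi_i>0$, put
$\|Z\|_{p,\pi}=(\sum_i\pi_i|Z_i|^p)^{1/p}$ and
\[
\cK_p(Z)=\max\Big\{\sum_i\pi_iu_iZ_i:\ \|u\|_\infty\le1,\ \|u\|_{q,\pi}\le1\Big\}.
\]
This is the classical $K$-functional between weighted $\ell^1$ and $\ell^p$. In
particular, $\cK_1(Z)=\|Z\|_{1,\pi}$.

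\begin{lemma}\label{lem:K}
Let $p>1$. Order the nonzero entries as $|Z_1|\ge\dots\ge|Z_m|$, and put $Z_{m+1}=0$,
$s_k=\sum_{i\le k}\pi_i$ and $S_k=\sum_{k<i\le m}\pi_i|Z_i|^p$. Let $k\in\{0,\dots,m\}$ be
the least index with $(1-s_k)|Z_{k+1}|^p\le S_k$. Then
\[
\cK_p(Z)=\sum_{i\le k}\pi_i|Z_i|+(1-s_k)^{1/q}S_k^{1/p}.
\]
Moreover, there is a decomposition $Z=Z'+Z''$ with
$\cK_p(Z)=\|Z'\|_{1,\pi}+\|Z''\|_{p,\pi}$.
\end{lemma}

Let $W$ be monotone, and set
\[
\vartheta=\max\Big\{\frac1p,\frac1q\Big\},\qquad
R=\max\big\{2,\lfloor(\log n)^{(1-\vartheta)/2}\rfloor\big\},\qquad
L=\big\lceil(p-1)\log_R(2n^2)\big\rceil .
\]
For $p=1$ this gives $R=2$ and $L=0$. The construction has three steps.

\medskip\noindent\textbf{$\bullet$ Blocks.}
Give each edge $e$ of $\T$ the height $2^{\lfloor\log_2W(e^+)\rfloor}\in(0,\infty]$. A
\emph{block} $B$ is a connected component of the union of all closed edges of one height
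$h_B$. It is a subtree, and $z_B$ denotes its node closest to $z_0$. A \emph{leaf} of $B$
is a node of $B$ with no child in $B$. Let $\sigma_B$ be the image of $\sigma$ under the
nearest-point projection onto $B$. A function $g$ on $B$ with $g(z_B)=0$ is always extended
to $\T$ by composing it with this projection. The extension vanishes at $z_0$, has
derivative $0$ off $B$, and satisfies $\ip g\sigma=\ip g{\sigma_B}$.

\medskip\noindent\textbf{$\bullet$ A clock.}
For $x\in B$, let $M(x)$ be the number of leaves of $B$ in $\Lambda(x)$, and put
\[
t(x)=(b/h_B)^p\int_{[z_B,x]}M^{p-1}\,\dd\omega .
\]
Thus $t\equiv0$ if $h_B=\infty$. If $h_B<\infty$, this clock turns the Sobolev energy on $B$
into a sum of one-dimensional energies, one for each leaf (Lemma~\ref{lem:unfold}). For $x$
interior to an edge of $B$, define the discounted mass of $\Lambda(x)$ by
\[
F(x)=\sum_{y\in V\cap B\cap\Lambda(x)}\kappa(x,y)\,\sigma_B(\{y\}),\qquad
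\kappa(x,y)=\min\big\{1,\,(2+\lfloor t(x)\rfloor-t(y))_+\big\}.
\]

\medskip\noindent\textbf{$\bullet$ Hats.}
Consider the triples $i=(B,j,x)$ with $h_B<\infty$, $0\le j\le L$, $x\in B$ and
$t(x)\in R^j\mathbb Z$. The \emph{hat} $\phi_i$ vanishes on $B\setminus\Lambda(x)$, and
\[
\phi_i(y)=\Big(1-\Big|\frac{t(y)-t(x)}{R^j}-1\Big|\Big)_+\qquad
\text{for }y\in B\cap\Lambda(x).
\]
Call $i$ \emph{active} if $\phi_i$ is nonzero at some node of $B$. All hats of $B$ vanish at
$z_B$, and at any other node of $B$ at most two hats of each level $j$ are nonzero. So each
level has at most $2n$ active triples in total. For active $i$, put
\[
\pi_i=\frac{(2/R)^q}{L+1}\,M(x)\,R^{-j(q-1)}\quad(\pi_i=1\text{ if }p=1),\qquad
Z_i=\frac{h_B}{\pi_i}\,\ip{\phi_i}\sigma .
\]

\begin{definition}[Multiscale Sobolev transport]
\begin{equation}\label{eq:ms}
\MS_p(\mu,\nu)=\Theta\,|\sigma(\T)|+b\Big(\int_\T|F|^p\,\dd\omega\Big)^{1/p}+4\,\cK_p(Z).
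\end{equation}
\end{definition}

If $W=\infty$ off the root, then there are no hats and $F(x)=\sigma(\Lambda(x))$. In that
case \eqref{eq:ms} is exactly \eqref{eq:ust}. The following is our main result.

\begin{theorem}[Closed form with a two-sided guarantee]\label{thm:main}
Let $1\le p<\infty$ and let $W$ be monotone. For all $\mu,\nu$,
\[
\BS_p(\mu,\nu)\le\MS_p(\mu,\nu)\le D_p\,\BS_p(\mu,\nu),
\]
where $D_1=13$ and, for $p>1$,
\[
D_p=5+\max\{8(L+1),\,10R(L+1)^\vartheta\}=O_p\Big(\frac{\log n}{\log\log n}\Big).
\]
\end{theorem}

For $p=1$, a change of variables removes the monotonicity assumption.

\begin{corollary}[Order one, arbitrary bounds]\label{cor:ept}
Let $W:V\to(0,\infty)$ be arbitrary and let $\Theta_1=\Theta_2=W(z_0)$. Put
$\widehat W(x)=\min_{y\in V}[W(y)+b\,d_\T(x,y)]$. Give each edge $e=uv$ of $\T$ the new
length $2bw_e/\max\{\widehat W(u),\widehat W(v)\}$. Let $\widehat{\MS}_1$ be \eqref{eq:ms}
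on this tree, with $b$, $W$, $\Theta_1$ and $\Theta_2$ all replaced by $1$. Then
\[
\BS_1(\mu,\nu)\le\widehat{\MS}_1(\widehat W\mu,\widehat W\nu)\le39\,\BS_1(\mu,\nu).
\]
\end{corollary}

In view of \eqref{eq:ept}, on a tree these formulas satisfy both the lower bound by EPT that
\citet[Proposition~5.2]{LNF23} prove for UST, and its converse up to a constant.

For $p=2$ we can also dispense with the tree. Let $\G$ be any connected graph and let
$W:V\to(0,\infty)$ be arbitrary. For $f\in\R^V$ put
\[
\cD(f)=\frac1{b^2}\sum_{e=uv\in E}\frac{(f(u)-f(v))^2}{w_e},\qquad
\BS_2^\G(\mu,\nu)=\sup\{\ip f\sigma:\ \cD(f)\le1,\ |f|\le W\}.
\]
For $\G=\T$ this is $\BS_2$ with $\Theta_1=\Theta_2=W(z_0)$.

Let $h_1<h_2<\cdots$ be the values of $2^{\lfloor\log_2W\rfloor}$, and let $V_i$ be the set
of nodes with value $h_i$. For $g\in\R^V$, let $H_ig$ minimize $\cD$ among the functions
equal to $g$ on $V_i$ and to $0$ on $V_1\cup\dots\cup V_{i-1}$. Put $H=\sum_ih_iH_i$, and let
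$A$ be the symmetric matrix with $\ip g{Ag}=\cD(Hg)$. For this construction we take
$R=\max\{2,\lceil\log n\rceil\}$ and $L=\lceil\log_Rn\rceil$. For $v\in V$ and $0\le j\le L$,
set
\[
J_j=(I+R^jA)^{-1},\qquad \hat\sigma=H^\top\sigma,\qquad \pi_{v,j}=R^{-j-1},\qquad
Z_{v,j}=R^{j+1}(J_j\hat\sigma)(v).
\]

\begin{theorem}[Order two, arbitrary graphs and bounds]\label{thm:graph}
Let $\RS(\mu,\nu)=\|A^{1/2}J_0\hat\sigma\|_2+6\,\cK_2(Z)$. For all $\mu,\nu$,
\[
\BS_2^\G(\mu,\nu)\le\RS(\mu,\nu)\le
\big(1+6\max\{2L+2,\sqrt{2R}\}\big)\,\BS_2^\G(\mu,\nu).
\]
The factor on the right is $O(\log n/\log\log n)$.
\end{theorem}

\noindent\textbf{Preprocessing step.}
The blocks, clocks, active hats and weights do not depend on the measures. Given $\T$, one
traversal from the root finds them in $O(n(L+1))$ operations on real numbers. Indeed, a hat
of $B$ that is nonzero at a node $e^+$ of $B$ either starts on $e$ or is nonzero at the
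parent of $e^+$.

\medskip\noindent\textbf{Computational complexity.}
On an edge $e$, the value $F(x)$ depends only on $k=\lfloor t(x)\rfloor$, and it vanishes
unless $t(e^+)-2<k\le t(e^+)$. Hence the integral in \eqref{eq:ms} is a sum of at most $2n$
terms, and one pass from the leaves gives all of them. Each node enters at most $2(L+1)$ of
the sums $\ip{\phi_i}{\sigma_B}$. So $\MS_p$ costs $O(n(L+1))$ operations and one sort, and
$\MS_1$ costs $O(n)$ operations. The formula $\RS$ requires solving linear systems, and we
claim only polynomial time for it.

\medskip\noindent\textbf{Related work.}
Multiscale approximations of the $1$-Wasserstein distance are well established
\citep{IT03,SJ08}. Our hats are a redundant, delayed version of the Faber--Schauder system.
The leaf count $M$ is a flow measure in the sense of \citet{LSTV23}.
Theorem~\ref{thm:graph} uses a Littlewood--Paley decomposition by Markov operators, in the
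spirit of \citet{St70}.

\smallskip\noindent\textbf{$\bullet$ Relation with other Sobolev transports.}
\citet{LNHF25b} extend \eqref{eq:ust} to Orlicz norms, again bounding the critic only at the
root. \citet{LNHF25a} consider probability measures and critics whose size is controlled in
an integral norm. Their closed form has comparison constants that depend on the total length
of the graph.

\smallskip\noindent\textbf{$\bullet$ Relation with results for $p=1$.}
\citet{SYK20} compute unbalanced transport on a tree exactly in $O(n\log^2n)$ time by dynamic
programming. \citet{HKM23} give an exact formula for measures on the leaves of an ultrametric
tree with a constant penalty. The existence of some negative definite constant-factor
approximation of $\BS_1$ with symmetric bounds can be deduced from \citet{Ma90} and
\citet{Go10}. For $p=1$ we therefore claim only the explicit linear-time formula and its
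constants. Our main contribution is the case $p>1$.

\section{PROPERTIES OF MULTISCALE SOBOLEV TRANSPORT}\label{sec:prop}

To build kernels, we replace $\cK_p$ by an average of $\ell^p$ norms. Let $\zeta_i$ be
independent Poisson variables with means $\pi_i$, and put
\[
\cN_p(Z)=\E\Big(\sum_i\zeta_i|Z_i|^p\Big)^{1/p}.
\]
Then $\cN_1=\cK_1$. For $p>1$, the quantity $\cN_p$ is an explicit univariate integral. The
comparison in the next lemma is a version of the inequalities of \citet{JS89}; we prove it
with explicit constants.

\begin{lemma}\label{lem:N}
For $p>1$ we have $\cN_p\le\cK_p\le6\,\cN_p$ and
\[
\cN_p(Z)=\frac1{p\,\Gamma(1/q)}\int_0^\infty
\Big[1-\exp\Big(-\sum_i\pi_i\big(1-e^{-s|Z_i|^p}\big)\Big)\Big]\frac{\dd s}{s^{1+1/p}}.
\]
\end{lemma}

Let $\widetilde{\MS}_p$ and $\widetilde{\RS}$ be obtained from $\MS_p$ and $\RS$ by replacing
$\cK_p$ with $6\,\cN_p$. When only the root is constrained, $\widetilde{\MS}_p$ is again
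exactly $\US_p$. So the next statement extends \citet[Proposition~5.4]{LNF23}.

\begin{proposition}[Negative definiteness]\label{prop:nd}
Let $1\le p\le2$ and $\Theta_1=\Theta_2$. Then $\MS_1$, $\widetilde{\MS}_p$ and
$\widetilde{\RS}$ are negative definite metrics. Moreover,
$\MS_p\le\widetilde{\MS}_p\le6\,\MS_p$ and $\RS\le\widetilde{\RS}\le6\,\RS$.
\end{proposition}

Consequently $\exp(-s\,\widetilde{\MS}_p)$ and $\exp(-s\,\widetilde{\RS})$ are positive
definite kernels for every $s>0$. The order of our approximation factor cannot be improved by
any negative definite function, whether or not it has a closed form.

\begin{theorem}[Optimality]\label{thm:lower}
Let $1<p\le2$. Let $\T$ be the path with $n$ nodes and unit edges, with $W\equiv1$ and
$b=\Theta_1=\Theta_2=1$. Suppose that $\psi$ is negative definite and that
$\BS_p\le\psi\le D\,\BS_p$ on all pairs of nonnegative measures on $V$. Then for
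$n\ge n_0(p)$,
\[
D\ge\frac1{500\,q}\cdot\frac{\log n}{\log\log n}.
\]
\end{theorem}

\section{CONCLUSION}\label{sec:con}

The closed form and the negative definiteness of UST extend to critics that are bounded at
every node. For monotone bounds, the best worst-case factor of a negative definite
approximation is of order $1$ if $p=1$, and of order $\log n/\log\log n$ if $1<p\le2$. For
$p=2$ the same order is optimal over all graphs and all bounds. For $p\notin\{1,2\}$ we have
not treated non-monotone bounds, or energies that include edges outside $\T$. Our bounds on
the critic are symmetric away from the root. We have not optimized the constants or evaluated
the kernels empirically.

\begin{thebibliography}{99}\small
\bibitem[Aharoni et~al.(1985)]{AMM85} I.~Aharoni, B.~Maurey and B.~S. Mityagin. Uniform
embeddings of metric spaces and of Banach spaces into Hilbert spaces. \emph{Israel J. Math.}
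52, 1985.
\bibitem[Berg et~al.(1984)]{BCR84} C.~Berg, J.~P.~R. Christensen and P.~Ressel.
\emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem[Caffarelli and McCann(2010)]{CM10} L.~Caffarelli and R.~McCann. Free boundaries in
optimal transport and Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.
\bibitem[Godard(2010)]{Go10} A.~Godard. Tree metrics and their Lipschitz-free spaces.
\emph{Proc. Amer. Math. Soc.} 138, 2010.
\bibitem[Heinemann et~al.(2021)]{HKM23} F.~Heinemann, M.~Klatt and A.~Munk.
Kantorovich--Rubinstein distance and barycenter for finitely supported measures: foundations
and algorithms. arXiv:2112.03581, 2021.
\bibitem[Indyk and Thaper(2003)]{IT03} P.~Indyk and N.~Thaper. Fast image retrieval via
embeddings. \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem[Johnson and Schechtman(1989)]{JS89} W.~B. Johnson and G.~Schechtman. Sums of
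independent random variables in rearrangement invariant function spaces. \emph{Ann. Probab.}
17, 1989.
\bibitem[Le and Nguyen(2021)]{LN21} T.~Le and T.~Nguyen. Entropy partial transport with tree
metrics: theory and practice. \emph{AISTATS}, 2021.
\bibitem[Le et~al.(2022)]{LNPN22} T.~Le, T.~Nguyen, D.~Phung and V.~A. Nguyen. Sobolev
transport: a scalable metric for probability measures with graph metrics. \emph{AISTATS}, 2022.
\bibitem[Le et~al.(2023)]{LNF23} T.~Le, T.~Nguyen and K.~Fukumizu. Scalable unbalanced Sobolev
transport for measures on a graph. \emph{AISTATS}, 2023. arXiv:2302.12498.
\bibitem[Le et~al.(2025a)]{LNHF25a} T.~Le, T.~Nguyen, H.~Hino and K.~Fukumizu. Scalable Sobolev
IPM for probability measures on a graph. \emph{ICML}, 2025. arXiv:2502.00737.
\bibitem[Le et~al.(2025b)]{LNHF25b} T.~Le, T.~Nguyen, H.~Hino and K.~Fukumizu. An efficient
Orlicz--Sobolev approach for transporting unbalanced measures on a graph. \emph{NeurIPS}, 2025.
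arXiv:2502.00739.
\bibitem[Levi et~al.(2023)]{LSTV23} M.~Levi, F.~Santagati, A.~Tabacco and M.~Vallarino.
Analysis on trees with nondoubling flow measures. \emph{Potential Anal.} 58, 2023.
\bibitem[Matou\v sek(1990)]{Ma90} J.~Matou\v sek. Extension of Lipschitz mappings on metric
trees. \emph{Comment. Math. Univ. Carolin.} 31, 1990.
\bibitem[Samorodnitsky and Taqqu(1994)]{ST94} G.~Samorodnitsky and M.~Taqqu. \emph{Stable
Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem[Sato et~al.(2020)]{SYK20} R.~Sato, M.~Yamada and H.~Kashima. Fast unbalanced optimal
transport on a tree. \emph{NeurIPS}, 2020.
\bibitem[Shirdhonkar and Jacobs(2008)]{SJ08} S.~Shirdhonkar and D.~Jacobs. Approximate earth
mover's distance in linear time. \emph{CVPR}, 2008.
\bibitem[Stein(1970)]{St70} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the
Littlewood--Paley Theory}. Princeton University Press, 1970.
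\end{thebibliography}

\appendix
\section{DETAILED PROOFS}\label{app}

\subsection{Proof of Lemma~\ref{lem:K}}

The index $k$ exists, because the defining inequality holds at $m$. If $k\ge1$, its failure at
$k-1$ reads $(1-s_k)|Z_k|^p>S_k$. So $s_k<1$ in all cases. The number
$\tau=(S_k/(1-s_k))^{1/p}$ satisfies $|Z_i|>\tau$ for $i\le k$ and $|Z_i|\le\tau$ for $i>k$.

Put $u_i=\operatorname{sgn}Z_i$ for $i\le k$, put
$u_i=(|Z_i|/\tau)^{p-1}\operatorname{sgn}Z_i$ for $k<i\le m$, and put $u_i=0$ otherwise. This
$u$ is feasible, and it attains the value $\sum_{i\le k}\pi_i|Z_i|+(1-s_k)\tau$, which is the
stated expression.

Let $Z''$ be $Z$ clipped to $[-\tau,\tau]$, and let $Z'=Z-Z''$. Then $\|Z''\|_{p,\pi}=\tau$ and
$\|Z'\|_{1,\pi}=\sum_{i\le k}\pi_i|Z_i|-s_k\tau$. By H\"older's inequality, $\cK_p(Z)$ is at
most the sum of these two numbers, and that sum is the value attained by $u$. \qed

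\subsection{Auxiliary Results for Theorem~\ref{thm:main}}

When $q=\infty$, an $\ell^q$ sum below is read as a maximum.

\begin{lemma}[Gluing]\label{lem:glue}
For each block $B$, let $f_B$ be absolutely continuous on $B$ with $f_B(z_B)=0$. Suppose that
$(\sum_B\|f_B'\|_q^q)^{1/q}\le C_1b$ and $|f_B|\le C_2h_B$, where $C_1,C_2>0$. Then
$\sum_B\ip{f_B}\sigma\le\max\{C_1,2C_2\}\,\BS_p(\mu,\nu)$.
\end{lemma}

\begin{proof}
The function $f=\sum_Bf_B$ satisfies $f(z_0)=0$ and $\|f'\|_q\le C_1b$. At a node $y$, only
the blocks that have an edge in $[z_0,y]$ contribute. Heights do not decrease along this path,
so these blocks have distinct heights, all at most $W(y)$. Finite heights are powers of $2$,
and hence $|f(y)|\le2C_2W(y)$. So $f/\max\{C_1,2C_2\}$ is admissible for $\BS_p$.
\end{proof}

Now let $B$ be a block of finite height $h$, and let $\ell$ be a leaf of $B$. The clock maps
$[z_B,\ell]$ bijectively onto $[0,t(\ell)]$. For an absolutely continuous $g$ on $B$ with
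$g(z_B)=0$, define $g^\ell(t(x))=g(x)$ for $x\in[z_B,\ell]$. Extend $g^\ell$ to $\R$
continuously by constants, and let $\dot g^\ell$ be its derivative.

\begin{lemma}[Unfolding]\label{lem:unfold}
$\big(\sum_\ell\|\dot g^\ell\|_{L^q(\R)}^q\big)^{1/q}=(h/b)\,\|g'\|_{L^q(B)}$.
\end{lemma}

\begin{proof}
For $p=1$ the clock is $b/h$ times the distance from $z_B$, and the claim is clear. Let $p>1$
and $c=(b/h)^p$, so that $\dd t=cM^{p-1}\dd\omega$. A point $x$ lies on exactly $M(x)$ of the
paths $[z_B,\ell]$. Hence
\[
\sum_\ell\|\dot g^\ell\|_q^q=\int_BM\,(cM^{p-1})^{1-q}\,|g'|^q\,\dd\omega
=(h/b)^q\int_B|g'|^q\,\dd\omega,
\]
because $(p-1)(q-1)=1$ and $p(q-1)=q$.
\end{proof}

On the real line let $\varphi_{j,k}(t)=(1-|tR^{-j}-k-1|)_+$. Along $[z_B,\ell]$, the hat
$\phi_{B,j,x}$ with $t(x)=kR^j$ equals $\varphi_{j,k}\circ t$ if $x\in[z_B,\ell]$, and it
vanishes otherwise.

\begin{lemma}[Sums of hats]\label{lem:hats}
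For every finitely supported family $(u_{j,k})_{0\le j\le L,\,k\in\mathbb Z}$ and every
$1<q<\infty$,
\[
\Big\|\sum_{j,k}u_{j,k}\dot\varphi_{j,k}\Big\|_q\le
5\,(L+1)^{(1-2/q)_+}\Big(\sum_{j,k}R^{-j(q-1)}|u_{j,k}|^q\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Put $v_{j,k}=R^{-j}u_{j,k}$ and $\eta_{j,k}=R^j\dot\varphi_{j,k}$. The function $\eta_{j,k}$
equals $1$ on $(kR^j,(k+1)R^j)$, equals $-1$ on the next interval of length $R^j$, and
vanishes elsewhere. Give the index $(j,k)$ the mass $R^j$. Consider the operator
$v\mapsto\sum_jG_j$, where $G_j=\sum_kv_{j,k}\eta_{j,k}$, with complex coefficients allowed.
Its norm is at most $2$ on $L^1$ and at most $2(L+1)$ on $L^\infty$.

For the $L^2$ norm, let $a_j=R^{j/2}\|v_{j,\cdot}\|_{\ell^2}$. Then $\|G_j\|_2\le2a_j$. Let
$i<j$. Since $R$ is an integer, $G_j$ is constant on each half of the support of $\eta_{i,k}$.
So $|\int\eta_{i,k}G_j|$ is $R^i$ times the size of the jump of $G_j$ at $(k+1)R^i$. The jumps
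of $G_j$ are the second differences of $v_{j,\cdot}$, and their $\ell^2$ norm is at most
$4\|v_{j,\cdot}\|_{\ell^2}$. By the Cauchy--Schwarz inequality,
$|\int G_i\overline{G_j}|\le4R^{-(j-i)/2}a_ia_j$. Therefore
\[
\Big\|\sum_jG_j\Big\|_2^2\le4\sum_{d\in\mathbb Z}2^{-|d|/2}\sum_ja_j^2\le25\sum_ja_j^2 .
\]
The lemma follows from the Riesz--Thorin theorem, applied between $L^1$ and $L^2$ or between
$L^2$ and $L^\infty$.
\end{proof}

The last tool is interpolation with a delay of one step:
\[
P_jg=\sum_{x\in B:\ t(x)\in R^j\mathbb Z}g(x)\,\phi_{B,j,x}.
\]
Along $[z_B,\ell]$, as a function of the clock, $P_jg$ is the restriction to $[0,t(\ell)]$ of
$\sum_kg^\ell(kR^j)\varphi_{j,k}$. The latter function is affine between consecutive multiples
of $R^j$, and it takes the value $g^\ell(kR^j)$ at time $(k+1)R^j$. Because of the delay, its
values up to a given time use only earlier values of $g^\ell$. This is what makes the
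interpolation consistent at branch points.

If $y\in[z_B,\ell]$ and $t(y)=k+\theta$ with $k\in\mathbb Z$ and $0\le\theta<1$, then
\[
(g-P_0g)(y)=[g^\ell(k+\theta)-g^\ell(k)]+(1-\theta)[g^\ell(k)-g^\ell(k-1)].
\]
Comparing with the definitions of $\kappa$ and $F$, we get
\begin{equation}\label{eq:rem}
(g-P_0g)(y)=\int_{[z_B,y]}\kappa(x,y)\,g'(x)\,\omega(\dd x),\qquad
\ip{g-P_0g}\sigma=\int_Bg'F\,\dd\omega .
\end{equation}
On a block of infinite height we set $P_0=0$. There $\kappa\equiv1$, so \eqref{eq:rem} still
holds.

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{$\bullet$ (i) We show that $\BS_p\le\MS_p$.}
Let $f$ be admissible. By Jensen's inequality we may assume that $f$ is affine on each edge.
Put $f_B=f-f(z_B)$ on $B$, so that $f=f(z_0)+\sum_Bf_B$. By \eqref{eq:rem},
\begin{equation}\label{eq:split}
\ip f\sigma=f(z_0)\sigma(\T)+\int_\T f'F\,\dd\omega+\sum_{B:\,h_B<\infty}\ip{P_0f_B}\sigma .
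\end{equation}
The first two terms are at most $\Theta|\sigma(\T)|$ and $b\|F\|_p$ respectively. It remains
to bound the last sum by $4\,\cK_p(Z)$.

Fix a block $B$ of finite height $h$, and put $g=f_B/h$. All nodes of $B$ satisfy $W<2h$; for
$z_B$ this follows from monotonicity. So $|f|<2h$ on $B$, and any two values of $g$ differ by
at most $4$. For $i=(B,L,x)$ put $u_i=g(x)$. For $i=(B,j,x)$ with $j<L$, let
\[
k=\lfloor t(x)/R^{j+1}\rfloor,\qquad \theta=(t(x)+R^j)/R^{j+1}-k\in(0,1],
\]
choose a leaf $\ell\in\Lambda(x)$ of $B$, and put
\begin{equation}\label{eq:coef}
u_i=g(x)-\theta\,g^\ell(kR^{j+1})-(1-\theta)\,g^\ell((k-1)R^{j+1}).
\end{equation}
Both times in \eqref{eq:coef} lie in $[t(x)-2R^{j+1},t(x)]$, so $u_i$ does not depend on the
choice of $\ell$. In all cases $|u_i|\le4$.

For $j<L$ we have $P_jg-P_{j+1}g=\sum_xu_{B,j,x}\,\phi_{B,j,x}$. Indeed, along $[z_B,\ell]$ the
left side is the restriction of
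\[
\sum_kg^\ell(kR^j)\varphi_{j,k}-\sum_kg^\ell(kR^{j+1})\varphi_{j+1,k}.
\]
This function vanishes for $t\le0$ and is affine between consecutive multiples of $R^j$. Its
value at time $t(x)+R^j$, where $\phi_{B,j,x}$ peaks, is \eqref{eq:coef}.

Summing over $j<L$ and adding $P_Lg$ gives $P_0g=\sum_{j,x}u_{B,j,x}\,\phi_{B,j,x}$. Inactive
hats integrate to zero against $\sigma$. So the last sum in \eqref{eq:split} equals
$\sum_i\pi_iu_iZ_i$, taken over the active triples. For $p=1$ this is at most $4\,\cK_1(Z)$.
For $p>1$ we must also show that $\|u\|_{q,\pi}\le4$.

Let $j<L$ and $x\in[z_B,\ell]$. By \eqref{eq:coef} and H\"older's inequality,
\[
R^{-j(q-1)}|u_{B,j,x}|^q\le(2R)^{q-1}\int_{t(x)-2R^{j+1}}^{t(x)}|\dot g^\ell|^q\,\dd t .
\]
For fixed $j$ and $\ell$, almost every time lies in at most $2R$ of these windows. Sum over $x$
and $\ell$, apply Lemma~\ref{lem:unfold}, and then sum over $B$. This gives
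\[
\sum_{B,x}M(x)R^{-j(q-1)}|u_{B,j,x}|^q\le(2R)^q\,b^{-q}\|f'\|_q^q\le(2R)^q .
\]
At level $L$ there are at most $2n$ active triples, each with $M(x)\le n$. Since
$R^{L(q-1)}\ge2n^2$, the corresponding sum over these triples is at most $4^q\le(2R)^q$. Hence
\[
\|u\|_{q,\pi}^q\le\frac{(2/R)^q}{L+1}\,(L+1)(2R)^q=4^q .
\]

\noindent\textbf{$\bullet$ (ii) We show that $\MS_p\le D_p\,\BS_p$.}
We bound the three terms of \eqref{eq:ms} separately.

\emph{First term.} The constant critics $\Theta_1$ and $-\Theta_2$ are admissible, since
$W\ge W(z_0)$. So $\Theta|\sigma(\T)|\le\BS_p$.

\emph{Second term.} Choose $v$ with $\|v\|_q\le b$ and $\int vF\,\dd\omega=b\|F\|_p$. On each
block let $f_B(y)=\int_{[z_B,y]}v\,\dd\omega$ and $\tilde f_B=f_B-P_0f_B$. By \eqref{eq:rem},
$\sum_B\ip{\tilde f_B}\sigma=b\|F\|_p$.

Suppose that $h_B<\infty$, and put $g=f_B/h_B$. Along $[z_B,\ell]$, the derivative of $P_0g$ at
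times in $(k,k+1)$ is the mean of $\dot g^\ell$ over $(k-1,k)$. By Jensen's inequality and
Lemma~\ref{lem:unfold}, $P_0$ does not increase the $L^q$ norm of the derivative. Hence
$\|\tilde f_B'\|_q\le2\|v\|_{L^q(B)}$, and this also holds trivially when $h_B=\infty$.
Lemma~\ref{lem:unfold} gives $\|\dot g^\ell\|_q\le1$, so by \eqref{eq:rem},
\[
|\tilde f_B(y)|\le h_B\int_{t(y)-2}^{t(y)}|\dot g^\ell|\,\dd t\le2h_B
\qquad\text{for }y\in[z_B,\ell].
\]
Lemma~\ref{lem:glue} with $C_1=C_2=2$ yields $b\|F\|_p\le4\,\BS_p$.

\emph{Third term.} Let $u$ attain $\cK_p(Z)$. If $h_B<\infty$, let $g_B=\sum u_i\phi_i$, summed
over the active triples of $B$, and put $f_B=h_Bg_B$. Otherwise put $f_B=0$. Then
$\sum_B\ip{f_B}\sigma=\cK_p(Z)$. The hats of one level of $B$ sum to at most $1$, so
$|f_B|\le(L+1)h_B$.

If $p=1$, then $L=0$ and $|\dot g_B^\ell|\le2$, so $|f_B'|\le2b$. Lemma~\ref{lem:glue} gives
$\cK_1(Z)\le2\,\BS_1$. The total factor is $1+4+8=13$.

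If $p>1$, put $C=5(L+1)^{(1-2/q)_+}$. Apply Lemma~\ref{lem:unfold}, and then
Lemma~\ref{lem:hats} along each path $[z_B,\ell]$:
\[
b^{-q}\sum_B\|f_B'\|_q^q=\sum_{B,\ell}\|\dot g_B^\ell\|_q^q
\le C^q\sum_{i=(B,j,x)}M(x)R^{-j(q-1)}|u_i|^q\le C^q\,(R/2)^q\,(L+1).
\]
Since $(1-2/q)_++1/q=\vartheta$, Lemma~\ref{lem:glue} gives
\[
\cK_p(Z)\le\max\big\{\tfrac52R(L+1)^\vartheta,\ 2(L+1)\big\}\,\BS_p .
\]
Adding the three bounds gives the stated $D_p$. Finally, $\vartheta<1$ for $p>1$. Hence
$L+1=O_p(\log n/\log\log n)$ and $R(L+1)^\vartheta=O_p((\log n)^{(1+\vartheta)/2})$, and the
latter is of smaller order than $\log n/\log\log n$. \qed

\subsection{Proof of Corollary~\ref{cor:ept}}

Here $\BS_1$ is the supremum of $\ip f\sigma$ over all $f\in\R^V$ with $|f|\le W$ and
$|f(u)-f(v)|\le bw_e$ for each edge $e=uv$ of $\T$. Every such $f$ satisfies
$|f|\le\widehat W$. Also, $\widehat W$ is positive, $b$-Lipschitz and at most $W$. So we may
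replace $W$ by $\widehat W$.

Write $f=\widehat Wg$, so that $\ip f\sigma=\ip g{\widehat W\sigma}$, and $|f|\le\widehat W$ if
and only if $|g|\le1$. For an edge $e=uv$ with $\widehat W(u)\ge\widehat W(v)$,
\[
f(u)-f(v)=\widehat W(u)\,[g(u)-g(v)]+g(v)\,[\widehat W(u)-\widehat W(v)].
\]
If $|g|\le1$, the last term is at most $bw_e$ in absolute value. Therefore
$|f(u)-f(v)|\le bw_e$ implies $|g(u)-g(v)|\le2bw_e/\widehat W(u)$, and this in turn implies
$|f(u)-f(v)|\le3bw_e$. So the bounded Sobolev transport between $\widehat W\mu$ and
$\widehat W\nu$ on the new tree lies between $\BS_1(\mu,\nu)$ and $3\,\BS_1(\mu,\nu)$. Now apply
Theorem~\ref{thm:main} to the new tree. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

\noindent\textbf{$\bullet$ (i) Reduction to a constant bound.}
Write $V_{\le i}=V_1\cup\dots\cup V_i$. Since $\G$ is connected, $H_ig$ is unique and linear in
$g$. It is harmonic off $V_{\le i}$ for the conductances $1/w_e$. By the maximum principle,
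$\|H_ig\|_\infty\le\|g\|_\infty$. As $H_ig$ vanishes on $V_{\le i-1}$, the matrix $H$ is block
triangular and invertible, and
\begin{equation}\label{eq:H1}
|Hg|\le2\,\|g\|_\infty\,W .
\end{equation}
Conversely, suppose that $f=Hg$ satisfies $|f|\le W$. For $i>1$, the function
$\sum_{i'<i}h_{i'}H_{i'}g$ equals $f$ on $V_{\le i-1}$ and is harmonic elsewhere. It is
therefore bounded by $2h_{i-1}\le h_i$. For $i=1$ it is zero. On $V_i$ it equals $f-h_ig$, and
$|f|<2h_i$ there. Hence
\begin{equation}\label{eq:H2}
|Hg|\le W\quad\Longrightarrow\quad\|g\|_\infty\le3 .
\end{equation}

\noindent\textbf{$\bullet$ (ii) The resolvents contract $\ell^\infty$.}
By minimality, $H_ig$ is $\cD$-orthogonal to every function that vanishes on $V_{\le i}$.
Therefore $\ip g{Ag}=\sum_ih_i^2\,\cD(H_ig)$. Let a bar denote clipping to $[-1,1]$. Clipping
does not increase $\cD$, and $\overline{H_ig}$ is a competitor in the definition of $H_i\bar g$.
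So $\ip{\bar g}{A\bar g}\le\ip g{Ag}$. Now $J_jg$ is the unique minimizer of
$u\mapsto\|u-g\|_2^2+R^j\ip u{Au}$. If $\|g\|_\infty\le1$, then clipping $u$ increases neither
term. Hence $\|J_jg\|_\infty\le1$.

We also need a scalar estimate. For $s\ge0$ and $R\ge2$ we have
$\frac s{(1+s)^2}\le2\big(\frac1{1+s}-\frac1{1+Rs}\big)$. By telescoping,
\begin{equation}\label{eq:tel}
\sum_{j\ge0}\frac{R^j\beta}{(1+R^j\beta)^2}\le2\qquad\text{for all }\beta\ge0 .
\end{equation}

\noindent\textbf{$\bullet$ (iii) We show that $\BS_2^\G\le\RS$.}
Let $f=Hg$ be admissible. Then $\ip g{Ag}\le1$, and $\|g\|_\infty\le3$ by \eqref{eq:H2}. Put
$u_L=g$, and put $u_j=(1-1/R)(I-J_{j+1})g$ for $j<L$. The identities $I-J_0=AJ_0$ and
$J_j-J_{j+1}=(1-1/R)J_j(I-J_{j+1})$ give $g=AJ_0g+\sum_{j=0}^LJ_ju_j$. Thus
\[
\ip f\sigma=\ip g{\hat\sigma}
=\ip{A^{1/2}g}{A^{1/2}J_0\hat\sigma}+\sum_{v,j}\pi_{v,j}\,u_j(v)\,Z_{v,j}.
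\]
The first term is at most $\|A^{1/2}J_0\hat\sigma\|_2$. By (ii), $\|u\|_\infty\le6$.
Diagonalizing $A$ and using \eqref{eq:tel}, we get
$\sum_{j<L}R^{-j-1}\|u_j\|_2^2\le2\ip g{Ag}\le2$. Also
$R^{-L-1}\|u_L\|_2^2\le9nR^{-L-1}\le9/2$. So $\|u\|_{2,\pi}\le6$, and the second term is at most
$6\,\cK_2(Z)$.

\medskip\noindent\textbf{$\bullet$ (iv) The reverse bound.}
Let $\|a\|_2\le1$ and $g=A^{1/2}J_0a$. Then $\ip g{Ag}=\|AJ_0a\|_2^2\le1$ and
$\|g\|_\infty\le\|g\|_2\le1/2$. By \eqref{eq:H1}, $Hg$ is admissible. Taking the supremum over
$a$ gives $\|A^{1/2}J_0\hat\sigma\|_2\le\BS_2^\G$.

Next let $u$ attain $\cK_2(Z)$, and put $g=\sum_jJ_ju_j$. Then $\ip{Hg}\sigma=\cK_2(Z)$. By (ii)
and \eqref{eq:H1}, $|Hg|\le2(L+1)W$. In an eigenbasis of $A$, the Cauchy--Schwarz inequality in
$j$ and \eqref{eq:tel} give
\[
\cD(Hg)=\ip g{Ag}\le2\sum_jR^{-j}\|u_j\|_2^2\le2R .
\]
Hence $\cK_2(Z)\le\max\{2L+2,\sqrt{2R}\}\,\BS_2^\G$. \qed

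\subsection{Proofs of Lemma~\ref{lem:N} and Proposition~\ref{prop:nd}}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Let $S=\sum_i\zeta_i|Z_i|^p$. Then
$\E e^{-sS}=\exp(-\sum_i\pi_i(1-e^{-s|Z_i|^p}))$. The integral formula follows by taking
expectations in
$S^{1/p}=\frac1{p\,\Gamma(1/q)}\int_0^\infty(1-e^{-sS})s^{-1-1/p}\,\dd s$.

The function $\cN_p$ is a norm. Since the $\zeta_i$ are nonnegative integers,
$S^{1/p}\le\sum_i\zeta_i|Z_i|$, and so $\cN_p\le\|\cdot\|_{1,\pi}$. Jensen's inequality gives
$\cN_p\le\|\cdot\|_{p,\pi}$. The decomposition in Lemma~\ref{lem:K} now yields $\cN_p\le\cK_p$.

For the other inequality, let $Z\ne0$ and $\tau=4\,\cN_p(Z)$. Since
$1-e^{-s}\le\min\{1,s\}\le s^{1/p}$, we have $\E e^{-S/\tau^p}\ge3/4$. Since
$1-e^{-s}\ge(1-1/e)\min\{1,s\}$, it follows that
\[
\sum_i\pi_i\min\{1,|Z_i/\tau|^p\}\le\frac{\log(4/3)}{1-1/e}\le\frac12 .
\]
Let $U=\{i:|Z_i|>\tau\}$. Then $\|Z\mathbf 1_{U^c}\|_{p,\pi}\le\tau$ and
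$\sum_{i\in U}\pi_i\le1/2$. For $i\in U$, consider the event that $\zeta_i=1$ and that
$\zeta_{i'}=0$ for all other $i'\in U$. It has probability at least $\pi_ie^{-1/2}$, and these
events are disjoint. Hence $\|Z\mathbf 1_U\|_{1,\pi}\le e^{1/2}\cN_p(Z)$. By H\"older's
inequality, $\cK_p(Z)\le(e^{1/2}+4)\,\cN_p(Z)\le6\,\cN_p(Z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nd}]
The inequalities follow from Lemma~\ref{lem:N} and from $\cN_1=\cK_1$. Each term of the three
functions is an $L^1$ or $L^p$ distance between linear images of $\mu$ and $\nu$, or an
expectation of such distances. So the functions are negative definite pseudometrics. They
dominate $\BS_1$, $\BS_p$ and $\BS_2^\G$ respectively. These are positive when $\mu\ne\nu$,
because a small multiple of any function on $V$, extended affinely, is admissible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

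Let $V=\{0,\dots,n-1\}$. We have $\BS_p(\mu,\nu)=\|\mu-\nu\|$, where
\[
\|\sigma\|=\sup\Big\{\ip f\sigma:\ |f|\le1,\ \sum_y|f(y+1)-f(y)|^q\le1\Big\}.
\]
We first represent $\psi$ by a measure on critics. We then show that these critics must carry
$L^1$ mass in many disjoint ranges of quantiles.

\medskip\noindent\textbf{$\bullet$ (i) An integral representation.}
We use the averaging method of \citet{AMM85}. Every commutative semigroup has an invariant mean.
Let $\psi_1$ be the mean of the bounded function $\rho\mapsto\psi(\mu+\rho,\nu+\rho)$ over the
additive semigroup of nonnegative measures. By invariance, $\psi_1$ depends only on
$\sigma=\mu-\nu$. Let $\psi_2(\sigma)$ be the mean of $s\mapsto\psi_1(s\sigma)/s$ over the
multiplicative group $(0,\infty)$. Then $\psi_2$ is even and homogeneous of degree one, and
\begin{equation}\label{eq:psi}
\|\sigma\|\le\psi_2(\sigma)\le D\,\|\sigma\| .
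\end{equation}
Means preserve linear inequalities, and finitely many signed measures become nonnegative after
a common translation. So $(\sigma,\sigma')\mapsto\psi_2(\sigma-\sigma')$ is negative definite
on $\R^V$.

Thus $e^{-\psi_2}$ is positive definite. It is continuous at $0$ by \eqref{eq:psi}, and hence
everywhere. By Bochner's theorem and homogeneity, it is the characteristic function of a
symmetric $1$-stable vector. The spectral representation of such vectors
\citep[Theorem~2.4.3]{ST94} provides a finite measure $\Pi$ on the unit sphere of $\R^V$ with
\begin{equation}\label{eq:rep}
\psi_2(\sigma)=\int|\ip f\sigma|\,\Pi(\dd f).
\end{equation}

\noindent\textbf{$\bullet$ (ii) Random test measures.}
Let $m=\lfloor n/2\rfloor\ge n/3$. Let $X,X_1,X_2,\dots$ be uniform on $\{0,\dots,m-1\}$, and let
$\epsilon_1,\epsilon_2,\dots$ be uniform signs, all independent. For integers $1\le r\le m$ and
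$N\ge1$, put
\[
\sigma_{r,N}=\frac1N\sum_{i=1}^N\epsilon_i(\delta_{X_i}-\delta_{X_i+r}).
\]
Set $a=\lceil(\log n)^q\rceil$ and $J=\lfloor\log n/(8\log a)\rfloor$. For $1\le j\le J$, let
$N_j=a^{2j}$ and $r_j=\lceil(2N_j)^{p-1}\rceil$. Then $N_j\le n^{1/4}$, $r_j\le2N_j$ and
$r_j\le4N_j^{p-1}$. We claim that for large $n$,
\begin{equation}\label{eq:test}
\E\|\sigma_{r_j,N_j}\|\ge\tfrac12,\qquad \E\|\sigma_{r_j,aN_j}\|\le4a^{-1/q}.
\end{equation}

The probability that two of $X_1,\dots,X_{N_j}$ are less than $2r_j$ apart is at most
$2N_j^2r_j/m\le12n^{-1/4}\le1/2$. Outside this event, take
$f(y)=\sum_i\epsilon_i(1-|y-X_i|/r_j)_+$. The summands have disjoint open supports, so $|f|\le1$
and $\sum_y|f(y+1)-f(y)|^q\le2N_jr_j^{1-q}\le1$. Also $f(X_i)=\epsilon_i$ and $f(X_i+r_j)=0$, so
$\ip f{\sigma_{r_j,N_j}}=1$. This proves the first bound.

For the second bound, let $c_e$ be the number of intervals $[X_i,X_i+r]$ that contain the edge
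$e$. Then $\sum_ec_e=Nr$. Given the $X_i$, the number $N\sigma_{r,N}(\Lambda(e^+))$ is a sum of
$c_e$ independent signs. Its $p$-th absolute moment is at most $c_e^{p/2}\le c_e$. Since
$\sigma_{r,N}$ has total mass zero and $\BS_p\le\US_p$, formula \eqref{eq:ust} and Jensen's
inequality give $\E\|\sigma_{r,N}\|\le r^{1/p}N^{-1/q}$. Now take $r=r_j$ and $N=aN_j$.

\medskip\noindent\textbf{$\bullet$ (iii) An inequality for a single function.}
Fix $f\in\R^V$ and let $Y$ be uniform on $V$. Put $\xi_j=f(X)-f(X+r_j)$ and
$Q_j(N)=\E|\ip f{\sigma_{r_j,N}}|$. Let $\xi_j^*$ and $f^*$ be the decreasing rearrangements on
$(0,1)$ of $|\xi_j|$ and $|f(Y)|$. The laws of $X$ and of $X+r_j$ are each at most three times
the law of $Y$. Hence
\begin{equation}\label{eq:rearr}
\E|\xi_j|\le6\,\E|f(Y)|,\qquad \xi_j^*(u)\le2f^*(u/6).
\end{equation}
With independent uniform variables $U_i$ on $(0,1)$, we have
$Q_j(N)=N^{-1}\E|\sum_{i\le N}\epsilon_i\xi_j^*(U_i)|$. The mean of the absolute value over the
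signs is at least $\max_i\xi_j^*(U_i)$. Restricting to the event that exactly one $U_i$ is below
$1/N$, we get
\begin{equation}\label{eq:Qlow}
Q_j(N)\ge(1-1/N)^{N-1}\int_0^{1/N}\xi_j^*\ge e^{-1}\int_0^{1/N}\xi_j^* .
\end{equation}
For an upper bound, let $N>a$. Estimate the terms with $U_i<a/N$ by the triangle inequality, and
the remaining terms by their second moment. Since $\xi_j^*(a/N)\le(N/a)\,\E|\xi_j|$, this gives
\begin{equation}\label{eq:Qup}
Q_j(N)\le\int_0^{a/N}\xi_j^*+\Big(\frac1N\int_{a/N}^1(\xi_j^*)^2\Big)^{1/2}
\le\int_0^{a/N}\xi_j^*+a^{-1/2}\,\E|\xi_j| .
\end{equation}
Combine \eqref{eq:Qup} at $N_j$ with \eqref{eq:Qlow} at $aN_j$ and with \eqref{eq:rearr}:
\[
Q_j(N_j)\le e\,Q_j(aN_j)+2\int_{a^{-2j-1}}^{a^{-2j+1}}f^*(u/6)\,\dd u+6a^{-1/2}\,\E|f(Y)| .
\]
The intervals of integration for different $j$ do not overlap. Therefore
\begin{equation}\label{eq:key}
\sum_{j=1}^JQ_j(N_j)\le e\sum_{j=1}^JQ_j(aN_j)+\big(12+6Ja^{-1/2}\big)\,\E|f(Y)| .
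\end{equation}

\noindent\textbf{$\bullet$ (iv) Conclusion.}
Integrate \eqref{eq:key} against $\Pi$. Using \eqref{eq:rep}, \eqref{eq:psi}, \eqref{eq:test} and
$\|\delta_y\|=1$, we obtain
\[
J/2\le D\,\big(4eJa^{-1/q}+12+6Ja^{-1/2}\big).
\]
Since $q\ge2$, we have $J\le\log n\le a^{1/q}\le a^{1/2}$. So the bracket is at most $29$, and
$D\ge J/58$. Finally, $J=(1+o(1))\log n/(8q\log\log n)$ as $n\to\infty$, and $8\cdot58<500$. \qed

\end{document}
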